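# HELLY-TYPE THEOREMS FOR SIMULTANEOUS APPROXIMATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a compact set in a Banach space $X$, and let $\mathcal D$ be an arbitrary dictionary. Suppose that every $N$ elements of $K$ can be approximated within $\delta$ using $m$ common elements of $\mathcal D$, chosen for these $N$ elements. We determine how large $N$ must be to force the existence of one small part of $\mathcal D$ that serves all of $K$. In every infinite-dimensional space of nontrivial type, and so in every infinite-dimensional uniformly smooth space, the threshold is $N=m^{q_X/2+o(1)}$, where $q_X$ is the cotype index. In $L_p$, $1<p<\infty$, its exact order is $m^{\max(1,p/2)}$. Above the threshold, for each fixed $\epsilon>0$, polynomially many (in $m$) dictionary elements approximate $K$ within $(1+\epsilon)\delta$. Below it, no bound on their number guarantees an error $O(\delta)$. Finite cotype alone does not suffice for such a theorem. In a Hilbert space $N=2m$ suffices for an error $C\delta$, and for every $N\ge 2m$ the number of dictionary elements required in the worst case has exact order $m\ln(2+m/\ln N)$.

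## 1. Introduction and historical survey

Simultaneous approximation of $N$ elements $f^1,\dots,f^N$ with a common set of dictionary elements was studied by Lutoborski and Temlyakov [LuT] and by Leviatan and Temlyakov [LeT1], [LeT2]. A recurring question in these papers is how the error depends on $N$. For $N=1$ the problem is that of nonlinear $m$-term approximation, for which we refer to [T]. For $N=\infty$ one subspace must serve a whole class, and the problem is that of widths. Our purpose is to locate the value of $N$ at which the first problem turns into the second, for arbitrary classes and arbitrary dictionaries.

We start with notation. All spaces are real. A dictionary $\mathcal D$ in a Banach space $X$ is a set of unit vectors, called atoms, with dense linear span. For $K\subset X$ and a subspace $V$ put $E(K,V):=\sup_{f\in K}\operatorname{dist}(f,V)$, and define
$$\sigma_m(K):=\inf_{g_1,\dots,g_m\in\mathcal D}E(K,\operatorname{span}\{g_1,\dots,g_m\}),\qquad \sigma_m^N(K):=\sup_{F\subset K,\ \#F\le N}\sigma_m(F).$$
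Then
$$\sigma_m^1(K)\le\sigma_m^2(K)\le\dots\le\sigma_m(K).$$
The first quantity is the error of best $m$-term approximation of the class $K$. The last is the Kolmogorov width when $\mathcal D$ is the unit sphere, and the trigonometric width when $\mathcal D$ is the trigonometric system.

With $\varepsilon_i$ denoting independent random signs, $X$ has type $\tau\in[1,2]$, respectively cotype $q\in[2,\infty)$, if for all finite sequences
$$\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|\le T\Big(\sum\|x_i\|^\tau\Big)^{1/\tau},\qquad\text{respectively}\qquad \Big(\sum\|x_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|.$$
The type is nontrivial if $\tau>1$, and then we write $\tau':=\tau/(\tau-1)$. The cotype index $q_X$ is the infimum of the cotypes of $X$. Uniformly smooth spaces have nontrivial type, and nontrivial type implies $q_X<\infty$ (see [MP], [P1]).

The known estimates concern the closed absolutely convex hull $A_1(\mathcal D)$ of the dictionary. The following one is attained by a vector greedy algorithm. Its Hilbert space case is in [LuT].

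**Theorem 1.1 ([LeT2]).** *If the modulus of smoothness of $X$ satisfies $\rho(u)\le\gamma u^\tau$, $1<\tau\le2$, then*
$$\sigma_m^N(A_1(\mathcal D))\le C(\tau,\gamma)(N/m)^{1/\tau'}.$$

Thus a number of atoms proportional to $N$ achieves a fixed accuracy. We ask when one can do substantially better, for any class and by any method. An obvious case is that of a class which is well approximated by a fixed small set of atoms. The assertion that this is the only case is an inequality of Helly type:
$$\sigma_M(K)\le\Lambda\,\sigma_m^N(K)\quad\text{for every dictionary }\mathcal D\text{ and every compact }K\subset X.\tag{1.1}$$
There are no assumptions here on the size or coherence of $\mathcal D$, or on the diameter or entropy of $K$.

The following classical estimate of widths shows that the admissible $N$ must depend on the geometry of $X$.

**Theorem 1.2 (Kashin, Gluskin; see [G]).** *For $2\le q<\infty$, the $N$ standard basis vectors of $\ell_q^N$ lie within $C(q)N^{1/q}m^{-1/2}$ of a subspace of dimension at most $m$.*

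In Section 2 we prove that, in spaces of nontrivial type, this example is the only obstruction as far as the power of $m$ is concerned. If $X$ has type $\tau>1$ and cotype $q>2$, then (1.1) holds with
$$\Lambda=1+\epsilon,\qquad N\asymp(m/\epsilon^2)^{q/2},\qquad M=\lceil N^{8\tau'}\rceil.$$
The same holds for $q=2$ if $X$ has an equivalent norm with modulus of convexity of power type 2. This gives the exact order of $N$ in every $L_p$, $1<p<\infty$.

The two parameters play different roles: cotype determines $N$, while the degree of $M$ must in general grow in proportion to $\tau'$. We do not determine the best $M$ outside Hilbert spaces. For Hilbert spaces and a large constant $\Lambda$, Section 3 gives its exact order for all $N\ge2m$.

Let us discuss the closest earlier work. The reduced basis greedy algorithm [BCDDPW], [DPW], [W] selects a few elements of $K$ and compares their span with an optimal subspace. Column subset selection and coresets for subspace approximation [BDM], [CEMMP], [WY] also reduce a large family to a small one. Dimension-free Helly theorems, such as that of [ABMT], concern points close to many convex sets. We are not aware of an inequality (1.1) with constant $\Lambda$ and polynomial $N$ and $M$ for arbitrary dictionaries. In a Hilbert space, the mean square part of the problem is covered by spectral sparsification, which we use in the following form.

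**Theorem 1.3 ([BDM], based on [BSS]).** *Let $\mu$ be a finitely supported probability measure on a Euclidean space of dimension at most $n$, and let $N>n$. There are points $u_1,\dots,u_N$ of its support and weights $w_j\ge0$, $\sum w_j\le1$, such that for every nonnegative quadratic form $Q$,*
$$\sum_{j=1}^Nw_jQ(u_j)\ge\big(1-\sqrt{n/N}\big)^2\int Q\,d\mu.$$

We end the survey with a description of the main proof. In a general Banach space, a subspace fitted to a sample from $K$ may be poor for every element outside the sample. We therefore add the subspaces fitted to many samples. If no such sum approximates $K$, a fixed point theorem produces a random pair $(f,\xi)$, with $\xi\in X^*$, for which $\xi$ detects whether $f$ belonged to the sample. A greedy encoding of the unit ball (an entropy estimate, under the cotype assumption), followed by a rank estimate, shows that an $m$-dimensional subspace can reveal in this way only $O(m^{q/2})$ members of its sample. Because of the fixed point step, the proof gives existence rather than an algorithm.

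Combining solutions fitted to small samples is an idea from learning theory (see, e.g., [MY]). The random selection in Lemma 2.4 is in the spirit of Bourgain's work on $\Lambda(p)$ sets [B]. Other borrowed arguments are credited where they appear.

## 2. Simultaneous approximation in spaces of nontrivial type

We consider spaces that satisfy one of two conditions.

**(a)** *$2\le q<\infty$, and $X$ has an equivalent norm with modulus of convexity of power type $q$.*

**(b)** *$2<q<\infty$, and $X$ has cotype $q$.*

After rescaling, condition (a) means that there is an equivalent norm $|\cdot|\le\kappa\|\cdot\|$ with
$$\Big|\frac{x+y}2\Big|^q+\|x-y\|^q\le\frac{|x|^q+|y|^q}2,\qquad x,y\in X.\tag{2.1}$$
Every uniformly smooth space satisfies (a) for some $q$ (see [P1]). The space $L_p$, $1<p<\infty$, satisfies it with $q=\max(2,p)$.

Our main result is the following.

**Theorem 2.1.** *Let $X$ have type $\tau>1$ and satisfy (a) or (b). There is a constant $C_0=C_0(X,q,\tau)$ with the following property. For $m\ge1$ and $0<\epsilon\le1$ put*
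$$N:=\lceil C_0(m/\epsilon^2)^{q/2}\rceil,\qquad M:=\lceil N^{8\tau'}\rceil.$$
*Then for every dictionary $\mathcal D$ and every compact $K\subset X$,*
$$\sigma_M(K)\le(1+\epsilon)\,\sigma_m^N(K).$$

The power of $m$ in $N$ is sharp, however many atoms are allowed. We say that $X$ contains $\ell_q^n$ uniformly if for each $n$ there are $x_1,\dots,x_n\in X$ with $\|a\|_q\le\|\sum a_ix_i\|\le2\|a\|_q$ for all $a\in\mathbb R^n$.

**Theorem 2.2.** *Let $X$ contain $\ell_q^n$ uniformly, $2\le q<\infty$, and let $\mathcal D$ be its unit sphere. For every $M$ there is a finite set $K$ such that, for all $m$ and $N$,*
$$\sigma_M(K)\ge1/4,\qquad\sigma_m^N(K)\le C(q)N^{1/q}m^{-1/2}.$$

By the Maurey–Pisier theorem [MP], an infinite-dimensional space with $q_X<\infty$ contains $\ell_{q_X}^n$ uniformly. We obtain

**Corollary 2.1.** *Let $X$ be infinite-dimensional and of nontrivial type, and fix $\Lambda>1$. Let $N_X(m)$ be the least $N$ for which (1.1) holds with some finite $M$. Then*
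$$\lim_{m\to\infty}\frac{\ln N_X(m)}{\ln m}=\frac{q_X}2.$$
*For $X=L_p[0,1]$, $1<p<\infty$, we have $N_X(m)\asymp m^{\max(1,p/2)}$.*

Theorem 2.1 also gives a lower bound for every individual class. Let $m_N(\delta)$ be the least $m\ge1$ with $\sigma_m^N(K)\le\delta$, and let $m_\infty(\delta)$ be the least $m\ge1$ with $\sigma_m(K)\le\delta$. Taking $\epsilon=1$ and $m=m_N(\delta)$, we get

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, for every dictionary, every compact $K$, and all $N$ and $\delta>0$,*
$$m_N(\delta)\ge c(X,q,\tau)\min\big\{N^{2/q},\ m_\infty(2\delta)^{1/(4q\tau')}\big\}.$$

For instance, in $L_p$ with $1<p\le2$, the number of atoms is at least proportional to $N$ until it reaches a fixed power of the number needed for the whole class at twice the error. This holds for every compact class, every dictionary and every method.

**A normalization.** We use the following setting in the proofs of Theorems 2.1 and 3.1. Passing to a fine net, we may assume that $K$ is finite. By homogeneity it suffices to prove $\sigma_M(K)\le\Lambda$ whenever $\sigma_m^N(K)<1$. For each tuple $F=(f_1,\dots,f_N)\in K^N$ we then fix a space $V_F$, spanned by at most $m$ atoms, and vectors
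$$v_j(F)\in V_F,\qquad\|f_j-v_j(F)\|\le1,\qquad j=1,\dots,N.\tag{2.2}$$
Shorter tuples are completed arbitrarily.

We need four lemmas. The first removes the dependence on the diameter of $K$. It is a maximal volume argument of the kind used in [GT].

**Lemma 2.1.** *If (2.2) holds and $N\ge m+1$, then one of the spaces $V_F$ satisfies $E(K,V_F)\le5m^2$.*

*Proof.* Let $\Delta_r$ be the maximum of $|\det(\xi_i(f_j))_{i,j\le r}|$ over $f_j\in K$ and $\|\xi_i\|\le1$, with $\Delta_0:=1$. Put $r:=\min(m,\dim\operatorname{span}K)$, so that $\Delta_r>0$. We claim that
$$\Delta_{r+1}\le(m+1)^2\Delta_r.$$
We may assume $\Delta_{r+1}>0$, and so $r=m$. Let $A=(\xi_i(f_j))$ attain $\Delta_{m+1}$. The $m+1$ approximants $v_j$ from (2.2) are linearly dependent: $\sum z_jv_j=0$ with $\|z\|_\infty=1$. Hence $\|Az\|_\infty\le m+1$. The entries of $A^{-1}$ are at most $\Delta_m/\Delta_{m+1}$ in absolute value, and the claim follows from $z=A^{-1}Az$.

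Now let $f_1,\dots,f_r$ and $\xi_1,\dots,\xi_r$ attain $\Delta_r$. For $f\in K$ choose $a_j$ so that $h:=f-\sum a_jf_j$ is annihilated by all the $\xi_i$. Cramer's rule gives $|a_j|\le1$. Bordering the matrix with $f$ and a functional $\xi$ of norm one gives $\Delta_r|\xi(h)|\le\Delta_{r+1}$, so $\|h\|\le(m+1)^2$. For $F=(f_1,\dots,f_r)$ we conclude that $\operatorname{dist}(f,V_F)\le m+(m+1)^2\le5m^2$. $\square$

The second lemma is a standard consequence of type.

**Lemma 2.2.** *Let $X$ have type $\tau>1$ with constant $T$, and let $w$ be a random vector taking finitely many values in the unit ball. For every $L$ there are values $w_1,\dots,w_L$ of $w$ such that each $\xi\in X^*$, $\|\xi\|\le1$, vanishing on them satisfies*
$$\mathbb E|\xi(w)|\le2TL^{-1/\tau'}.$$

*Proof.* Let $w_l$ be independent copies of $w$. Symmetrization and the contraction principle (see [LT, Chapter 4]) give
$$\mathbb E\sup_{\|\xi\|\le1}\Big(\mathbb E|\xi(w)|-\frac1L\sum_l|\xi(w_l)|\Big)\le\frac2L\,\mathbb E\sup_{\|\xi\|\le1}\sum_l\varepsilon_l|\xi(w_l)|\le\frac2L\,\mathbb E\Big\|\sum_l\varepsilon_lw_l\Big\|\le2TL^{-1/\tau'}.$$
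Take a realization for which the supremum does not exceed its mean. $\square$

In the next two lemmas $X$ is as in Theorem 2.1, and $N\ge N_0$. The constants $N_0$ and $C$ depend only on $X$ and $q$. We fix functionals $\zeta_1,\dots,\zeta_{N^2}$ of norm at most one and write $ux:=(\zeta_l(x))_{l\le N^2}$.

**Lemma 2.3.** *There are sets $P_k\subset\mathbb R^{N^2}\times[0,\infty)$, $k=1,\dots,N$, with $\#P_k\le N^{4k}$, such that for every $x$ with $\|x\|\le1$ one can choose $(y_k,s_k)\in P_k$ satisfying*
$$\|ux-y_k\|_\infty\le s_k,\qquad\sum_{k=1}^Ns_k^2\le CN^{1-2/q}.$$

*Proof.* *Case (a).* We encode $x$ by a greedy procedure; compare the use of uniform convexity in [BPST]. Every nonempty closed convex set $G$ has a unique point $y$ of least norm $|\cdot|$, and (2.1) implies
$$|z|^q\ge|y|^q+2\|z-y\|^q,\qquad z\in G.\tag{2.3}$$
Put $G_1:=X$. For each $k\ge1$ perform the following steps.

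1. Let $x_k$ be the point of least norm $|\cdot|$ in $G_k$.
2. Choose an index $l_k$ and a sign $\theta_k$ with $\theta_k\zeta_{l_k}(x-x_k)=\|u(x-x_k)\|_\infty$. Round this number down to a multiple $r_k$ of $1/N$, and record the triple $(l_k,\theta_k,r_k)$.
3. Put $G_{k+1}:=\{z\in G_k:\theta_k\zeta_{l_k}(z-x_k)\ge r_k\}$.

All the sets $G_k$ contain $x$, so $|x_k|\le\kappa$. Also $\|x_{k+1}-x_k\|\ge r_k$. By (2.3),
$$\sum_kr_k^q\le\kappa^q.$$
In particular each record has at most $2N^2(\kappa N+1)\le N^4$ possible values. The pair $(y_k,s_k):=(ux_k,\ r_k+1/N)$ is determined by the first $k$ records. Let $P_k$ consist of all pairs that arise in this way. The bound on $\sum s_k^2$ follows from Hölder's inequality.

*Case (b).* By Pisier's theorem [P2], $X$ is $K$-convex and $X^*$ has type $q/(q-1)$. Hence, by Maurey's sampling argument, each point of $\operatorname{conv}\{\pm\zeta_l\}$ is within $Cj^{-1/q}$ of an average of $j$ of the points $\pm\zeta_l$.

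Let $\mathcal N(u,s)$ be the least number of balls of radius $s$ that cover the image of the unit ball under $u$. For $u^*:\ell_1^{N^2}\to X^*$ we have just shown that $\mathcal N(u^*,Cj^{-1/q})\le N^{3j}$. The duality theorem of [AMST] states that for a $K$-convex $X$ there is $a=a(X)\ge1$ such that
$$\ln\mathcal N(u,as)\le a\ln\mathcal N(u^*,s),\qquad s>0,$$
for every compact operator $u$ defined on $X$. Taking $j=\lfloor k/a\rfloor$, we obtain a covering by at most $N^{3k}$ balls of radius $s_k=Ck^{-1/q}$. For $k<a$ one ball centered at zero suffices, if $C$ is large enough. Let $P_k$ consist of the centers, paired with $s_k$. Since $q>2$, we have $\sum_{k\le N}s_k^2\le CN^{1-2/q}$. $\square$

The last lemma says that a vector of the unit ball cannot match prescribed data outside a random set while deviating much from the data on that set.

**Lemma 2.4.** *Fix $a\in\mathbb R^{N^2}$, and let $S$ be a uniformly distributed subset of $\{1,\dots,N^2\}$ of cardinality $N-1$. With probability at least $1-3/N$ the following holds for all $x$ with $\|x\|\le1$: if $b:=a-ux$ satisfies $|b_l|\le1/N$ for all $l\notin S$, then*
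$$\sum_{l\in S}b_l^2\le CN^{1-2/q}.$$

*Proof.* Put $I_0:=\{l:|a_l|>2\}$, and for $(y,s)\in P_k$ put
$$I(y,s):=\{l:|a_l-y_l|>s+1/N\}.$$
These sets do not depend on $S$. A fixed set $I$ is contained in $S$ with probability at most $N^{-\#I}$. Hence, outside an event of probability at most $N^{-1}+\sum_{k\ge1}N^{4k}N^{-5k}\le3/N$, we have:

- $I_0\subset S$ implies that $I_0$ is empty;
- for all $k$ and $(y,s)\in P_k$, the inclusion $I(y,s)\subset S$ implies $\#I(y,s)<5k$.

Let $x$ satisfy the hypothesis, and take $(y_k,s_k)$ from Lemma 2.3. By the triangle inequality, $I_0$ and all the sets $I(y_k,s_k)$ are contained in $S$. Therefore $\|b\|_\infty\le3$, and fewer than $5k$ coordinates of $b$ exceed $2s_k+1/N$ in absolute value. Arranging the $|b_l|$ in decreasing order, we get
$$\sum_{l\in S}b_l^2\le36+5\sum_{k=1}^N(2s_k+1/N)^2\le CN^{1-2/q}.\qquad\square$$

*Proof of Theorem* 2.1. We use the normalization (2.2). Take $C_0$ so large that $N\ge\max(N_0,3m,48T,12)$, and put $L:=\lceil N^{7\tau'}\rceil$. Then $(L+1)m\le M$. Suppose, for a contradiction, that $\sigma_M(K)>1+\epsilon$.

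*Step 1: a distribution of badly approximated elements.* Let $V_0$ be the space given by Lemma 2.1. For $f\in K$ fix $h(f)\in V_0$ with $\|f-h(f)\|\le5m^2$.

For any $F_1,\dots,F_L\in K^N$, the space $V_0+V_{F_1}+\dots+V_{F_L}$ is spanned by at most $M$ atoms. By the Hahn–Banach theorem there are $f\in K$ and a functional $\xi$ vanishing on this space, with
$$\|\xi\|=1,\qquad\xi(f)>1+\epsilon.\tag{2.4}$$
Fix one such pair $(f,\xi)$ for each $(F_1,\dots,F_L)$, and let $\Omega$ be the finite set of these pairs.

For probability measures $\mu,\nu$ on $\Omega$ define
$$\Gamma(\mu,\nu):=\frac1N\sum_{j=1}^N\mathbb E\,|\xi(v_j(F))|.$$
Here $F=(f_1,\dots,f_N)$ consists of the first components of $N$ independent pairs with law $\mu$, and $\xi$ is the second component of a further independent pair with law $\nu$.

Given $\mu$, apply Lemma 2.2 to
$$w:=\frac{v_j(F)-h(f_j)}{6m^2},$$
where $j$ is uniformly distributed and independent of $F$. The resulting values $w_l$ lie in spaces $V_0+V_{F_l}$. The functional attached to $(F_1,\dots,F_L)$ vanishes on these values and on $V_0$. So the corresponding point mass $\nu$ satisfies
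$$\Gamma(\mu,\nu)\le12Tm^2L^{-1/\tau'}\le\frac1{4N^4}.$$
The function $\Gamma$ is continuous, and it is affine in $\nu$. Thus the map $\mu\mapsto\{\nu:\Gamma(\mu,\nu)\le1/(4N^4)\}$ has nonempty convex values and a closed graph. By Kakutani's fixed point theorem there is $\mu$ with
$$\Gamma(\mu,\mu)\le\frac1{4N^4}.\tag{2.5}$$

*Step 2: a matrix of small rank.* Draw independent pairs $(f_i,\xi_i)$, $i=1,\dots,N$, with law $\mu$. Put $F=(f_1,\dots,f_N)$ and
$$b_{ij}:=\xi_i(v_j(F)).$$
This matrix has rank at most $\dim V_F\le m$. By (2.2) and (2.4), $b_{jj}>\epsilon$. We claim that for each $j$, with probability at least $1/2$,
$$\sum_{i\ne j}b_{ij}^2\le CN^{1-2/q}.\tag{2.6}$$

To see this, generate the sample in two stages. First draw $(f_j,\xi_j)$ and a pool of $N^2$ further pairs, all independent with law $\mu$. Denote the functionals in the pool by $\zeta_1,\dots,\zeta_{N^2}$. Then fill the remaining $N-1$ places of the sample by drawing indices of the pool uniformly without replacement. Let $S$ be the set of indices drawn.

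Given the drawn indices, the sample has law $\mu^N$, and the unused pairs have law $\mu$ and are independent of it. Hence (2.5) gives
$$\mathbb E\sum_{l\notin S}|\zeta_l(v_j(F))|\le N^2\cdot N\,\Gamma(\mu,\mu)\le\frac1{4N}.$$
So, with probability at least $3/4$, we have $|\zeta_l(v_j(F))|\le1/N$ for all $l\notin S$.

On the other hand, given the first stage, $S$ is uniformly distributed. Apply Lemma 2.4 with $a_l:=\zeta_l(f_j)$. Its conclusion holds for all $x$ in the unit ball at once, so we may take $x:=f_j-v_j(F)$, for which $a_l-\zeta_l(x)=\zeta_l(v_j(F))$. This proves (2.6) with probability at least $3/4-3/N\ge1/2$.

*Step 3: the rank estimate.* By the claim, there is a realization in which (2.6) holds for all $j$ in a set $J$ with $\#J\ge N/2$. Restrict the matrix to $J\times J$ and divide its $j$-th column by $b_{jj}$. The resulting matrix $B$ has unit diagonal and rank at most $m$. Hence
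$$(\#J)^2=(\operatorname{tr}B)^2\le m\sum_{i,j}B_{ij}^2\le m\,\#J\,\big(1+C\epsilon^{-2}N^{1-2/q}\big).$$
It follows that $N^{2/q}\le2(1+C)m/\epsilon^2$. The constant $C$ does not depend on $C_0$, so this is false when $C_0$ is large. $\square$

**Remark 2.1.** The dictionary entered the proof only through the spaces $V_F$. The theorem therefore holds for any family of subspaces of dimension at most $m$. If every $N$ elements of $K$ lie within $\delta$ of a member of the family, then for every $\delta'>(1+\epsilon)\delta$ the set $K$ lies within $\delta'$ of a sum of at most $M$ members.

*Proof of Theorem* 2.2. Let $K=\{x_1,\dots,x_n\}$ be as in the definition preceding the theorem, with $n>10^M$. The bound on $\sigma_m^N(K)$ follows from Theorem 1.2. If $E(K,V)<1/4$, then $V$ contains $n$ points of norm at most $9/4$ at mutual distances greater than $1/2$. Comparing volumes gives $n\le10^{\dim V}$, so $\dim V>M$. $\square$

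We now show that the role of type in Theorem 2.1 is essential.

**Theorem 2.3.** *Let $1\le\tau\le4/3$. There is a Banach space $X$ of type $\tau$ and cotype 4, uniformly smooth if $\tau>1$, with the following property. For all $m,N,M$ there are a dictionary and a finite set $K$ such that*
$$\sigma_M(K)\ge(M+1)^{1/\tau-1},\qquad\sigma_m^N(K)\le4\Big(\frac{\ln(MN+1)}m\Big)^{1/4}.$$

Suppose that (1.1) holds in this space with a constant $\Lambda$. If $\tau>1$ and $N$ is polynomial in $m$, then $M\ge m^{\tau'/4-o(1)}$. If $\tau=1$, then $MN$ is exponential in $m$, although the cotype is finite.

*Proof.* Put $J:=MN+1$ and $\delta:=3\sqrt{(\ln J)/m}$. A random choice of signs gives Euclidean unit vectors $x_1,\dots,x_J\in\mathbb R^m$ with $|\langle x_i,x_j\rangle|\le\delta$ for $i\ne j$.

For each $N$-element set $S\subset\{1,\dots,J\}$, let $Y_S$ be $\mathbb C^m$ with the norm
$$\max\Big(\delta\|x\|_2,\ \max_{i\notin S}|\langle x,x_i\rangle|\Big).$$
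Let $Z_S$ be $\mathbb R^m$ with the norm of the complex interpolation space $[Y_S,\ell_2^m]_{1/2}$. Interpolation gives
$$\|x_i\|_{Z_S}\le\sqrt\delta\quad(i\in S),\qquad|\langle x,x_i\rangle|\le\|x\|_{Z_S}\quad(i\notin S).\tag{2.7}$$
Interpolating the map $(x,y)\mapsto(x+y,x-y)$ also gives the Clarkson inequalities in $Z_S$:
$$\|x+y\|^{4/3}+\|x-y\|^{4/3}\le2(\|x\|^{4/3}+\|y\|^{4/3}),\qquad\|x+y\|^4+\|x-y\|^4\ge2(\|x\|^4+\|y\|^4).$$
They hold in Hilbert spaces as well. The first implies the same inequality with exponent $\tau$, which passes to $\ell_\tau$-sums. Such sums therefore have type $\tau$ and satisfy $\rho(u)\le u^\tau/\tau$. The second gives cotype 4 with an absolute constant, which passes to $\ell_\tau$-sums by the inequalities of Kahane and Minkowski.

In the $\ell_\tau$-sum of $\ell_2^m$ and all the $Z_S$, let $g_S(x)$ be the vector whose components in $\ell_2^m$ and in $Z_S$ equal $x$, and whose other components vanish. Put $V_S:=g_S(\mathbb R^m)$, and let $X_{m,N,M}$ be the span of all the $V_S$. Define $X$ as the $\ell_\tau$-sum of all the spaces $X_{m,N,M}$.

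Given $m,N,M$, let $\mathcal D$ consist of the unit vectors of the spaces $V_S$ and of the other summands of $X$. For each $i$ choose $S(i)\ni i$, and let $K$ consist of the vectors $f_i:=g_{S(i)}(x_i)$. By (2.7), $\|f_i-g_S(x_i)\|\le2\sqrt\delta$ for $i\in S$. This is the required bound on $\sigma_m^N(K)$.

Now take $M$ atoms. Those in $X_{m,N,M}$ lie in at most $M$ spaces $V_S$, and some index $i$ belongs to none of the corresponding sets $S$. Consider the functional with component $x_i$ in $\ell_2^m$, component $-x_i$ in each of these $Z_S$, and zero elsewhere. It vanishes on all $M$ atoms and equals 1 at $f_i$. By (2.7) its norm is at most $(M+1)^{1-1/\tau}$. $\square$

## 3. The number of atoms in a Hilbert space

In a Hilbert space we can determine the number of atoms as well. All constants in this section are absolute.

**Theorem 3.1.** *Let $\mathcal D$ be a dictionary in a Hilbert space $H$, and let $K\subset H$ be compact. For all integers $m,L\ge1$ and $N\ge2m$,*
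$$\sigma_{(L+1)m}(K)\le C\Big(1+\frac m{\ln N}\Big)^{1/(2L)}\sigma_m^N(K).$$

**Theorem 3.2.** *For all integers $m,L\ge1$ and $N\ge2$ there are a dictionary in $\ell_2$ and a finite set $K$ such that*
$$\sigma_{Lm}(K)\ge\frac12,\qquad\sigma_m^N(K)\le C\Big(\frac{\ln N}m\Big)^{1/(2L+2)}.$$

Take $L=\lceil\ln(2+m/\ln N)\rceil$ in Theorem 3.1 and $L=\lceil M/m\rceil$ in Theorem 3.2. A set of $m$ orthonormal atoms shows that (1.1) also requires $M\ge m$. We obtain

**Corollary 3.1.** *Fix a sufficiently large $\Lambda$. For $N\ge2m$, the least $M$ for which (1.1) holds in $\ell_2$ satisfies*
$$M\asymp m\ln\Big(2+\frac m{\ln N}\Big),$$
*with constants depending only on $\Lambda$.*

Thus, if every $2m$ elements of $K$ can share $m$ atoms, then all of $K$ can share $O(m\ln 2m)$ atoms with a comparable error. The logarithm remains necessary for $N$ as large as $e^{\sqrt m}$. For $N\le m$ no inequality (1.1) is possible, since $\sigma_m^N(K)=0$ when $\mathcal D$ is the unit sphere.

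*Proof of Theorem* 3.1. We again use the normalization (2.2).

*Step 1: reduction to dimension $n:=\lfloor3m/2\rfloor$.* We use a regularized form of the determinant maximization in [BMV]. Choose $f_1,\dots,f_{2m}\in K$, with repetitions allowed, to maximize $\det(4I+A)$, where $A:=\sum f_j\otimes f_j$ acts on $\operatorname{span}K$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A$, completed by zeros.

By (2.2), $\sum_{i>m}\lambda_i\le2m$. Hence $\lambda_{n+1}\le4$ and
$$\sum_{j=1}^{2m}\langle(4I+A)^{-1}f_j,f_j\rangle=\sum_i\frac{\lambda_i}{4+\lambda_i}\le\frac{3m}2.$$
Some term on the left is at most $3/4$. For this $j$, the operator $A':=A-f_j\otimes f_j$ satisfies $\det(4I+A')\ge\frac14\det(4I+A)$. Replacing $f_j$ by any $f\in K$ and using maximality, we get
$$\langle(4I+A)^{-1}f,f\rangle\le\langle(4I+A')^{-1}f,f\rangle\le3.$$
Let $U$ be spanned by the first $n$ eigenvectors of $A$ (by all of them, if there are fewer), and let $P$ be the orthogonal projection onto $U$. Then $\|f-Pf\|^2\le3(4+\lambda_{n+1})<25$ for $f\in K$.

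*Step 2: a random subspace.* Any $2m$ points of $PK$ lie within 6 of one of the spaces $V_F$. The squared distance to a subspace is a quadratic form, and $n/(2m)\le3/4$. So Theorem 1.3 shows that for each probability measure $\mu$ on $K$ there is $F$ with
$$\int\operatorname{dist}(Pf,V_F)^2\,d\mu(f)\le C.$$
By the minimax theorem there is a random space $V$, taking values among the $V_F$, such that $\mathbb E\operatorname{dist}(Pf,V)^2\le C$ for all $f\in K$.

Choose $\eta>0$ with $\eta\|f\|^2\le1$ on $K$. Define a positive definite operator $Q_V$ on $U$ by
$$\langle Q_Vu,u\rangle:=\operatorname{dist}(u,V)^2+\eta\|u\|^2,$$
and put $Q:=\mathbb EQ_V$. Then $\|Q^{1/2}Pf\|\le C$ for $f\in K$.

*Step 3: the sum of $L$ copies.* Let $V_1,\dots,V_L$ be independent copies of $V$. Put
$$B_l:=Q^{-1/2}Q_{V_l}Q^{-1/2},\qquad G:=\frac1L\sum_{l=1}^LB_l^{-1},\qquad t:=\Big(1+\frac n{\log_5N}\Big)^{1/L}.$$
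We have $\mathbb EB_l=I$, and $e^{-t/x}\le x/(et)$ for $x>0$. Hence $\mathbb E\exp(-tB_l^{-1})\le(et)^{-1}I$. Following [AW], we apply the Golden–Thompson inequality $\operatorname{tr}e^{A_1+A_2}\le\operatorname{tr}(e^{A_1}e^{A_2})$ repeatedly, and obtain
$$\mathbb E\operatorname{tr}\exp(-tLG)\le n(et)^{-L}.$$
Fix a realization for which the trace does not exceed this bound. Each eigenvalue of $G$ that is at most $1/t$ contributes at least $e^{-L}$ to the trace. So the corresponding eigenvectors span a space $Z$ of dimension at most $nt^{-L}\le\log_5N$.

Put $W:=V_1+\dots+V_L$ and $Y:=Q^{-1/2}Z$. For $z\in U$ orthogonal to $Z$, let $w:=G^{-1}z$. Then $Q^{-1/2}z$ is the average of the vectors $u_l:=Q^{-1/2}B_l^{-1}w$, and
$$\operatorname{dist}(Q^{-1/2}z,W)^2\le\frac1L\sum_l\langle Q_{V_l}u_l,u_l\rangle=\frac1L\sum_l\langle B_l^{-1}w,w\rangle=\langle G^{-1}z,z\rangle\le t\|z\|^2.$$
Apply this to the component of $Q^{1/2}Pf$ orthogonal to $Z$. Together with Step 1, it gives vectors $y_f\in Y$ with
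$$\operatorname{dist}(f-y_f,W)\le R:=C\sqrt t,\qquad f\in K.\tag{3.1}$$

*Step 4: the remaining directions.* Give $\operatorname{span}\{y_f\}$ the norm whose unit ball is the absolutely convex hull of the $y_f$. A maximal subset of $\{y_f\}$ with mutual distances greater than $1/2$ has at most $5^{\dim Y}\le N$ elements. Let $F$ list corresponding elements of $K$. Put $W':=W+V_F$ and $\alpha:=\max_{f\in K}\operatorname{dist}(y_f,W')$.

For $f$ in $F$, (2.2) and (3.1) give $\operatorname{dist}(y_f,W')\le1+R$. Every other $y_f$ differs from one of these by an element of half the unit ball, so $\alpha\le1+R+\alpha/2$. Consequently
$$E(K,W')\le R+\alpha\le3R+2.$$
The space $W'$ is spanned by at most $(L+1)m$ atoms, and the theorem follows. $\square$

*Proof of Theorem* 3.2. Put
$$\theta:=\Big(\frac{32(L+1)^3\ln N}m\Big)^{1/(L+1)}\le C\Big(\frac{\ln N}m\Big)^{1/(L+1)}.$$
It suffices to achieve $\sigma_{Lm}(K)\ge1/2$ and $\sigma_m^N(K)\le2\sqrt\theta$. If $\theta\ge1$, take an orthonormal basis for $\mathcal D$ and $Lm+1$ of its elements for $K$.

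Assume that $\theta<1$. Put $n:=\lfloor m/(L+1)\rfloor$ and $J:=NL+1\le N^{L+1}$. Then $n\ge m/(2L+2)$, so
$$n\theta^{L+1}\ge16(L+1)\ln J.$$
Form sets $T_1,\dots,T_J\subset\{1,\dots,n\}$ by including each point in each set independently with probability $\theta$. Write $T_S:=\bigcap_{j\in S}T_j$. By the Chernoff bounds, each of the inequalities
$$\#T_S\ge\tfrac12n\theta^L\quad(\#S=L),\qquad\#T_S\le2n\theta^{L+1}\quad(\#S=L+1)\tag{3.2}$$
fails with probability at most $J^{-2(L+1)}$. There are at most $2J^{L+1}$ of them, so we may fix sets that satisfy them all.

Let $K\subset\mathbb R^n$ consist of the normalized indicators $f_S$ of the sets $T_S$, $\#S=L$. Put $Y_j:=\operatorname{span}\{e_i:i\notin T_j\}$. By (3.2),
$$f_S\perp Y_j\quad(j\in S),\qquad\operatorname{dist}(f_S,Y_j)\le2\sqrt\theta\quad(j\notin S).\tag{3.3}$$

We next build a dictionary in which any substantial use of $Y_j$ costs almost $m$ atoms. Identify $\ell_2$ with
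$$\mathbb R^n\oplus Z_1\oplus\dots\oplus Z_J\oplus\ell_2,\qquad\dim Z_j=m-\dim Y_j\ge m-n.$$
Choose a basis $y_{jk}+z_{jk}$, $k=1,\dots,m$, of $Y_j\oplus Z_j$ in general position, so that any $m-n$ of the components $z_{jk}\in Z_j$ are linearly independent. For a small $\eta>0$, let the $j$-th block of $\mathcal D$ consist of the normalized vectors $\eta y_{jk}+z_{jk}$. It spans $Y_j\oplus Z_j$.

Every $N$ sets of cardinality $L$ miss some index $j\le J$. So (3.3) gives $\sigma_m^N(K)\le2\sqrt\theta$.

Now take $Lm$ atoms from the blocks. Since $(L+1)(m-n+1)>Lm$, at most $L$ blocks contribute more than $m-n$ atoms. Let $S$, $\#S=L$, contain the indices of all such blocks. For $j\notin S$, linear independence allows us to find $\zeta_j\in Z_j$ with
$$\langle\zeta_j,z_{jk}\rangle=-\eta\langle f_S,y_{jk}\rangle\quad\text{for all the chosen }k.$$
There are only finitely many choices of atoms, so we may take $\|\zeta_j\|=O(\eta)$ uniformly as $\eta\to0$. The vector $\xi:=f_S+\sum_{j\notin S}\zeta_j$ is orthogonal to all the chosen atoms, and $\langle\xi,f_S\rangle=1$. For small $\eta$ we have $\|\xi\|\le2$. Hence $f_S$ is at distance at least $1/2$ from the span of the chosen atoms.

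It remains to make the dictionary complete without losing this bound. Split off from the last summand $\ell_2$ a space $Z_0$ of dimension $Lm$. Add one more block, a normalized basis $\eta y_{0k}+z_{0k}$ of $\mathbb R^n\oplus Z_0$ in which any $Lm$ of the $z_{0k}$ are independent. Add also an orthonormal basis of the rest of that summand. The preceding argument applies with one further correction $\zeta_0\in Z_0$ of norm $O(\eta)$, and gives $\sigma_{Lm}(K)\ge1/2$. $\square$
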